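# A short proof of convergence for the simple slice sampler

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the convergence theorems of Roberts and Rosenthal (1999) for the simple slice sampler on a bounded density. Geometric ergodicity and the explicit total variation bound both follow by iterating one inequality, which comes from comparing averages over nested sets. No general convergence theorem for Markov chains is used. The hypotheses are weaker than the original ones, and the bound of 530 iterations improves to 19.

## 1. Introduction.

The simple slice sampler explores a density $\pi$ by drawing a height uniformly below the current value of $\pi$, and then drawing a point uniformly from the set where $\pi$ is at least that height. Roberts and Rosenthal (1999), hereafter RR, proved two principal results about it for bounded $\pi$. Under a mild tail condition, the chain is geometrically ergodic (their Theorem 7). Under a condition related to log-concavity, it obeys a universal numerical bound, which puts it within 1% of stationarity after 530 iterations (their Theorems 10 and 12).

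Their proof establishes stochastic monotonicity, a minorisation condition, and, through an FKG inequality, a drift condition. These are passed to the general theory of Meyn and Tweedie (1993) for the first result, and to the quantitative bounds of Roberts and Tweedie (1999, 2000) for the second. Roberts and Rosenthal (2002) obtained a similar bound, of 525 iterations, for the polar slice sampler.

Much of the later work concerns other measures of convergence. Natarovskii, Rudolf and Sprungk (2021) proved Wasserstein contraction for rotationally invariant log-concave densities. They deduced a spectral gap from a general theorem, and transferred it to other densities by an operator argument. This approach is developed by Schär (2023) and Rudolf and Schär (2024); see also Hasenpflug (2026) and Papp and Power (2026).

Here we bound total variation distance directly, by induction on the number of iterations. Several of the ideas have precedents.

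- The ordering of states by their density, the test function $\pi^{-\beta}$, and the role of the exponential density as the extreme case are due to RR.
- Our two averaging identities are analytic forms of known couplings. Nested slices are coupled in Mira, Møller and Roberts (2001), and the coupling of heights appears, for instance, in Papp and Power (2026, Section 4.3).
- Controlling two ordered chains through just one of them is the method of Lund and Tweedie (1996).
- Contracting a weighted oscillation seminorm, with a constant added to the drift function, is the method of Hairer and Mattingly (2011).

Our contribution is inequality (3.4) below, and the observation that it replaces the general theory in both results.

Section 2 fixes notation, and Section 3 proves the basic bound. In Section 4 we apply it with a power of $\pi$, and recover Theorem 7 of RR (Corollary 4). In Section 5 we apply it with $\log(1/\pi)$, and recover their Theorems 10 and 12 (Corollary 6). Sections 4 and 5 are independent of each other.

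## 2. Definitions and preliminaries.

Let $m$ be Lebesgue measure on $\mathbf R^d$, and let $\pi\ge0$ be bounded, with $0<\int\pi\,dm<\infty$. Write $\nu$ for the probability measure with density proportional to $\pi$. All sets and functions are assumed measurable.

Multiplying $\pi$ by a constant does not change the algorithm, so we take $\operatorname{ess\,sup}\pi=1$. The algorithm is then defined on $\mathcal X=\{0<\pi\le1\}$. For $0<y<1$, put
$$L(y)=\{x\in\mathcal X:\pi(x)\ge y\},\qquad Q(y)=m(L(y))\in(0,\infty).$$
For a bounded or non-negative function $g$, let $\bar g(y)$ be its average over the slice $L(y)$. The transition operator of the simple slice sampler is
$$Pg(x)=\frac1{\pi(x)}\int_0^{\pi(x)}\bar g(y)\,dy,\qquad\text{where}\quad \bar g(y)=\frac1{Q(y)}\int_{L(y)}g\,dm. \tag{2.1}$$
By Fubini's theorem, $\int\pi\,Pg\,dm=\int_0^1Q\,\bar g\,dy=\int\pi g\,dm$, so $\nu$ is stationary. We write $\nu(g)=\int g\,d\nu$ and
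$$\|P^n(x,\cdot)-\nu\|=\sup_A|P^n(x,A)-\nu(A)|.$$
The chain is *geometrically ergodic* if this distance is at most $C(x)\rho^n$, with $\rho<1$ and $C$ finite $\nu$-almost everywhere.

We need one standard moment bound, whose proof we include.

**Lemma 1.** *If $V:\mathcal X\to[0,\infty)$ satisfies $PV\le\lambda V+b$, with $0\le\lambda<1$ and $b\geq 0$, then $\nu(V)\le b/(1-\lambda)$.*

**Proof.** Iteration gives $P^nV\le\lambda^nV+b/(1-\lambda)$. By stationarity, for $k>0$,
$$\nu(V\wedge k)=\nu\big(P^n(V\wedge k)\big)\le\nu\Big(\big(\lambda^nV+\tfrac b{1-\lambda}\big)\wedge k\Big).$$
Let $n\to\infty$ by bounded convergence, and then let $k\to\infty$. ∎

## 3. A criterion for convergence.

**Proposition 2.** *Let $V$ be a function on $\mathcal X$, with $V$ and $PV$ finite, such that for some $\rho\in(0,1)$,*
$$V\ge1-\pi\qquad\text{and}\qquad(1-\pi)\,PV\le\rho V. \tag{3.1}$$
*Then*
$$\|P^n(x,\cdot)-\nu\|\le\rho^{\,n-1}\big(V(x)+\nu(V)\big),\qquad x\in\mathcal X,\quad n\ge1.$$

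**Proof.** Say that a function $W\geq 0$ *controls* a bounded function $g$ if
$$|g(x)-g(x')|\le W(x)\qquad\text{whenever }\pi(x)\le\pi(x').$$
Fix a set $A$. We show by induction that $\rho^{n-1}V$ controls $P^n\mathbf 1_A$.

Let $a=\pi(x)\le a'=\pi(x')$. Splitting the integral for $Pg(x')$ in (2.1) at $a$ gives
$$Pg(x)-Pg(x')=\frac1{aa'}\int_0^a\!\int_a^{a'}\big(\bar g(y)-\bar g(y')\big)\,dy'\,dy. \tag{3.2}$$
If $g=\mathbf 1_A$, the integrand lies in $[-1,1]$, so the right side has absolute value at most $1-a/a'\le1-\pi(x)\le V(x)$. This is the case $n=1$.

Now suppose that $W=\rho^{n-1}V$ controls $g=P^n\mathbf 1_A$. If $y<y'$, then $L(y')\subseteq L(y)$, and $g-\bar g(y')$ integrates to zero over $L(y')$. Hence
$$\bar g(y)-\bar g(y')=\frac1{Q(y)}\int_{L(y)\setminus L(y')}\big(g(z)-\bar g(y')\big)\,m(dz). \tag{3.3}$$
Each $z$ in this integral has smaller density than every point of $L(y')$, so $|g(z)-\bar g(y')|\le W(z)$. Therefore $|\bar g(y)-\bar g(y')|\le\overline W(y)$. Substituting in (3.2), we get
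$$|Pg(x)-Pg(x')|\le\Big(1-\frac a{a'}\Big)PW(x)\le\big(1-\pi(x)\big)\,PW(x). \tag{3.4}$$
By (3.1), the right side is at most $\rho^nV(x)$, which completes the induction.

It follows that $|P^n(x,A)-P^n(x',A)|\le\rho^{n-1}(V(x)+V(x'))$ for all $x,x'$, in either order. Integrating with respect to $\nu(dx')$ and using stationarity gives the result. ∎

**Remark.** The factor $1-\pi(x)$ in (3.4) has a probabilistic meaning. A chain at $x'$ can be given the same height as the chain at $x$ with probability $\pi(x)/\pi(x')\ge\pi(x)$, independently of the value of that height. This chance is available at every state, which is why no small set is needed. In form, (3.4) resembles the commutation relations between gradients and Feynman–Kac semigroups in Chafaï and Joulin (2013).

## 4. Geometric ergodicity.

**Theorem 3.** *Suppose that $y^\gamma Q(y)$ is non-decreasing on $(0,\delta]$, for some $\gamma,\delta\in(0,1)$. Then for each $\beta\in(0,1-\gamma)$ there are $C<\infty$ and $\rho<1$ such that*
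$$\|P^n(x,\cdot)-\nu\|\le C\,\pi(x)^{-\beta}\rho^n,\qquad x\in\mathcal X,\quad n\ge1.$$

**Proof.** Put $W=\pi^{-\beta}\ge1$ and $b=\delta^{-\beta}$. If $Z$ is uniform on $L(y)$, then $W(Z)\le y^{-\beta}$. Whenever $b\le t\le y^{-\beta}$, the hypothesis gives
$$\mathbf P\big(W(Z)>t\big)=1-\frac{Q(t^{-1/\beta})}{Q(y)}\le1-y^\gamma t^{\gamma/\beta}.$$
Thus, for all $y\in(0,1)$,
$$\overline W(y)\le b+\int_0^{y^{-\beta}}\big(1-y^\gamma t^{\gamma/\beta}\big)\,dt=b+\frac\gamma{\gamma+\beta}\,y^{-\beta}.$$
By (2.1), $PW\le\lambda W+b$, where
$$\lambda=\frac\gamma{(\gamma+\beta)(1-\beta)}=\frac\gamma{\gamma+\beta(1-\gamma-\beta)}<1.$$
In particular $\nu(W)<\infty$, by Lemma 1.

Fix $\lambda'\in(\lambda,1)$, choose $\epsilon>0$ with $b\le(\lambda'-\lambda)\epsilon^{-\beta}$, and put $M=b/\epsilon$. Then $b\le(\lambda'-\lambda)W+M\pi$, since the first term suffices where $\pi\le\epsilon$ and the second suffices elsewhere. So $V=W+M$ satisfies
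$$(1-\pi)PV\le\lambda W+b+(1-\pi)M\le\lambda'W+M\le\frac{\lambda'+M}{1+M}\,V,$$
where the last step uses $W\ge1$. Proposition 2 now applies, and $V+\nu(V)$ is at most a constant multiple of $W$. ∎

**Corollary 4** (Theorem 7 of RR). *Suppose that for some $\alpha>1$ and $y_0\in(0,1)$, the function $Q$ is differentiable on $(0,y_0]$ and $Q'(y)y^{1+1/\alpha}$ is non-increasing there. Then $P$ is geometrically ergodic.*

**Proof.** For $y\le w\le y_0$ we have $-Q'(w)\ge-Q'(y)(y/w)^{1+1/\alpha}$. Since $Q$ is non-negative and non-increasing,
$$Q(y)\ge\int_y^{y_0}\big(-Q'(w)\big)\,dw\ge-yQ'(y)\,\alpha\big(1-(y/y_0)^{1/\alpha}\big).$$
Fix $\gamma\in(1/\alpha,1)$. For all small $y$ this gives $\gamma Q(y)\ge-yQ'(y)$, that is, $(y^\gamma Q(y))'\ge0$. Hence Theorem 3 applies. ∎

## 5. Quantitative bounds.

For the exponential density, $Q(y)$ is proportional to $\log(1/y)$. We assume only that
$$\frac{Q(y)}{\log(1/y)}\quad\text{is non-decreasing on }(0,1). \tag{5.1}$$

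**Theorem 5.** *If (5.1) holds, then*
$$\|P^n(x,\cdot)-\nu\|\le\Big(\frac23\Big)^{n-1}\Big(1+\log\frac1{\pi(x)}\Big),\qquad x\in\mathcal X,\quad n\ge1.$$

**Proof.** Take $V=\log(1/\pi)$, so that $V\ge1-\pi$. If $Z$ is uniform on $L(e^{-s})$, then $0\le V(Z)\le s$, and (5.1) gives
$$\mathbf P\big(V(Z)\le t\big)=\frac{Q(e^{-t})}{Q(e^{-s})}\ge\frac ts,\qquad0<t\le s.$$
Hence $\mathbf E\,V(Z)\le s/2$, that is, $\overline V(y)\le\frac12\log(1/y)$. By (2.1) and Lemma 1,
$$PV\le\tfrac12(1+V)\qquad\text{and}\qquad\nu(V)\le1.$$

Since $\pi=e^{-V}$, condition (3.1) holds with $\rho=2/3$ provided that
$$\tfrac12(1-e^{-s})(1+s)\le\tfrac23s,\qquad s\ge0.$$
This rearranges to $(3-s)e^s\le3+3s$. The two sides agree at $s=0$, and the derivative of the left side is $(2-s)e^s\le e<3$. So the inequality holds, and Proposition 2 gives the result. ∎

It remains to check that this contains the statements of RR. Their Theorem 10 assumes:

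**(a)** $Q$ is differentiable on $(0,1)$, and $yQ'(y)$ is non-increasing.

Their Theorem 12 assumes the following of $\pi$, or of $\pi\circ T$ for some map $T$ preserving Lebesgue measure:

**(b)** The density is unimodal about the origin, meaning non-increasing along rays. For each unit vector $\theta$, the radius $D(y;\theta)$ of $L(y)$ in direction $\theta$ is such that $yD^{d-1}\,\partial D/\partial y$ is non-increasing in $y$.

This is their condition (5.4), with the unimodality that underlies their formula for $Q$ made explicit. In both theorems, their restriction on the starting point $x$ is
$$\int\max\big(\pi(x)^{-1/10},\,\pi(z)^{-1/10}\big)\,\nu(dz)\le3. \tag{5.2}$$

**Corollary 6** (Theorems 10 and 12 of RR). *Under (a) or (b), $P$ is geometrically ergodic. If $x$ satisfies (5.2), then*
$$\|P^n(x,\cdot)-\nu\|\le18\,(2/3)^n,\qquad n\ge1. \tag{5.3}$$
*In particular,*
$$\|P^n(x,\cdot)-\nu\|\le0.054865\,(0.985015)^n\,(n-15.7043),\qquad n\ge23. \tag{5.4}$$

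**Proof.** Put $q(s)=Q(e^{-s})$ for $s>0$, and write $y=e^{-s}$. We claim that $q$ is concave.

Under (a), $q'(s)=-yQ'(y)$ is non-increasing in $s$.

Under (b), composition with $T$ leaves $Q$ unchanged, and polar coordinates give
$$q(s)=\int_{\|\theta\|=1}\frac{D(e^{-s};\theta)^d}{d}\,d\theta.$$
For each $\theta$, the integrand has derivative $-yD^{d-1}\,\partial D/\partial y$ with respect to $s$, and this is non-increasing in $s$. So $q$ is an integral of concave functions, and the claim follows.

Since $q$ is concave and non-negative on $(0,\infty)$, the ratio $q(s)/s$ is non-increasing. This is (5.1), so Theorem 5 applies and gives geometric ergodicity.

Condition (5.2) implies $\log(1/\pi(x))\le10\log3<11$, which gives (5.3). Finally, $2/3<0.7\times0.985015$, and for $n\ge23$,
$$18\,(0.7)^n<0.4<0.054865\,(n-15.7043).$$
Hence (5.3) implies (5.4). ∎

**Remarks.**

1. At $n=19$, the bound (5.3) is below $0.0082$. For the same starting points, RR obtain $0.0095$ at $n=530$.

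2. Theorem 5 covers every log-concave density on $\mathbf R$, with no differentiability assumption. In that case $q(s)$ is the length of the section at height $s$ of the convex set $\{(x,s):\log(1/\pi(x))\le s\}$, and so is concave.

3. Only case (b) uses any Euclidean structure. Elsewhere $m$ may be any $\sigma$-finite measure. Taking $m(dx)=f_0(x)\,dx$, with a bounded $f_1$ in place of $\pi$, gives the same bounds for the $f_0$-slice sampler of RR on the density $f_0f_1$.

## 6. Discussion and conclusions.

Theorems 7, 10 and 12 of RR all follow from the identities (3.2) and (3.3), together with one integral estimate for each test function. The argument needs no stochastic monotonicity, small sets, FKG inequality, regeneration bounds or spectral theory. The quantitative result involves no numerical tuning of drift and minorisation parameters, and Theorem 5 holds from every starting point.

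We do not claim that the rate $2/3$ is optimal. When $Q$ is continuous and strictly decreasing with log-concave inverse, Natarovskii, Rudolf and Sprungk (2021) obtain the better rate $1/2$ in $L^2(\nu)$. We have also not considered the extensions in RR to unbounded densities and to several auxiliary variables (their Theorems 8, 14 and 16). Inequality (3.4) relies on $\pi$ being bounded and on the slices being nested.
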